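# The power of an oracle in approximate prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

An oracle may allow a machine to predict a class of recursive sequences with a smaller limiting error than is possible without it. We determine how large the improvement can be, for sequences with values in a totally bounded recursive metric space without isolated points. To each oracle $A$ we attach an index $\ell(A)\in\{1,2,\ldots,\infty\}$, which does not depend on the space. The greatest improvement obtainable from $A$ is given by a geometric formula in which $A$ appears only through this index, and every value of the index occurs.

In the Euclidean square, for example, the greatest factor by which an oracle reduces the error is $1$, $2/\sqrt3$ or $\infty$. An oracle gives no improvement exactly when its index is at least the Helly number of the space. Thus, for each $p\ge1$, some oracle is useless in Euclidean dimension $p$ and useful in dimension $p+1$. For rational-valued functions we obtain a characterization of the trivial oracles for Moser's criteria $NV_\infty$ and $NV_\varepsilon$, $0<\varepsilon\le 1/2$. These include all generic sets, contrary to what Moser suspected, but not all sets which are trivial for exact prediction.

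*AMS classification:* 03D20, 03D30, 68Q32

*Keywords:* Inductive inference; Oracles; Helly number

## 1. Introduction

### 1.1. Exact and approximate prediction

A forecast of a measured quantity is seldom expected to be exactly right. It is judged by its distance from the observed value, and a method of forecasting is judged by the errors which it continues to make in the long run. The classical theory of inductive inference, which goes back to Gold [9], counts every discrepancy as a mistake. In next-value inference ($NV$), a machine reads the values of a recursive function one at a time, and must name the next value correctly all but finitely often.

Moser [14] relaxed this requirement for functions with rational values in $[0,1]$. A class is in $NV_\infty$ if a single machine predicts each of its members with errors tending to zero. It is in $NV_\varepsilon$ if the upper limit of the errors is less than $\varepsilon$. The same definitions make sense when the observations are vectors, angles, or points of another metric space. Each class then has an *accuracy*, the infimum of the $\varepsilon$ for which it is in $NV_\varepsilon$.

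### 1.2. Earlier work on oracles

The first question about inference from oracles is which oracles are trivial, in the sense that they allow no new class to be inferred. For explanatory and behaviorally correct inference, the answer is due to Slaman and Solovay [17], Fortnow et al. [8], and Kummer and Stephan [13]. Apart from the recursive sets, the trivial oracles are those of generic degree below the halting problem.

Moser sought analogues of these results for approximate inference. For generic $G$, he proved that finitely many queries to $G$ suffice for $NV_{1/k}$-inference, and that they suffice for $NV_\infty$-inference when there is a recursive modulus of convergence [14, Theorems 67 and 71]. He suspected that the second statement fails without the modulus. Cenzer and Moser [6] studied oracles for approximate inference from the point of view of measure.

At the other extreme, predicting all recursive sets exactly amounts to computing a sequence of sets which includes them all. Jockusch [11] showed that this can be done precisely in the high degrees and the degrees of complete extensions of Peano arithmetic. Other highness properties connected with prediction are studied in [15, 16].

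### 1.3. The gain of an oracle

Approximate prediction allows a finer question than triviality. If a class can be predicted to within $\varepsilon$ with the oracle $A$, how well can it be predicted without $A$? We answer this question for every oracle.

Let $R$ be a totally bounded recursive metric space without isolated points. For $S\subseteq R$, let $r(S)$ be the infimum of the radii of the balls containing $S$, and let $r_k(S)$ be the supremum of $r$ over subsets of $S$ with at most $k$ points. Put $r_\infty=r$. Our main result (Theorem 15) is that each oracle $A$ has an index $\ell(A)\in\{1,2,\ldots,\infty\}$ such that, for every such $R$ and every rational $\varepsilon>0$,
$$
\sup\{\operatorname{acc}(\mathcal C):\mathcal C\in NV^R_\varepsilon[A]\}
=\sup\{r(S):S\subseteq R\text{ finite},\ r_{\ell(A)}(S)<\varepsilon\}.
$$
Here $\mathcal C$ ranges over classes of recursive sequences, and $\operatorname{acc}(\mathcal C)$ is the accuracy without an oracle. Every value of the index occurs (Theorem 24). As in [14], oracle machines are required to be total for every oracle. Both results also hold without this requirement, with a modified index (Proposition 26).

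The possible strengths of an oracle are therefore read off from the geometry of $R$. On an interval, an oracle is either of no help, or it predicts with vanishing error some class on which no unaided machine does better than a constant. In the $p$-dimensional Euclidean cube, the greatest factor by which an oracle improves accuracy is either $\infty$ or one of
$$
\sqrt{\frac{kp}{(k-1)(p+1)}}\qquad(2\le k\le p+1).
$$

Section 2 contains the definitions. In Section 3 we introduce the index, an effective version of the $\sigma$-$k$-linked condition of set theory. Its connection with prediction is modeled on Brendle and Shelah [4, Section 3]. In Section 4 we prove the formula and characterize the trivial oracles. In Section 5 we find the accuracy with which an oracle can predict all recursive sequences, construct oracles of each index, and compare exact with approximate prediction. Section 6 lists some open problems.

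## 2. Preliminaries

### 2.1. Notions from recursion theory

We write $[k]=\{1,\ldots,k\}$ and $f|_n=\langle f(0),\ldots,f(n-1)\rangle$. Sets are identified with elements of $2^\omega$, and $I(\tau)$ is the interval of sets extending the binary string $\tau$. Any infinite recursive set of finite objects may be identified with $\mathbb N$.

A $\Pi^0_1$ class is the complement of a recursively enumerable (r.e.) union of intervals. *Generic* means 1-generic. A $\Pi^0_1$ class with a generic member contains an interval [14, Lemma 64].

**Definition 1.** A *question* is a function $v$ on $2^\omega$ which depends on only finitely many bits of its argument, and which is given by a finite table. A *$k$-question* is a question with values in $[k]$.

An oracle machine $M$ is *categorical* if $M^Z$ is total for every $Z$. In this case $Z\mapsto M^Z(\sigma)$ is a question, by compactness, and a table for it can be computed from the input $\sigma$.

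### 2.2. Ranges and radii

**Definition 2.** A *range* is a totally bounded metric space $(R,d)$ without isolated points, with a one-one enumeration $a_0,a_1,\ldots$ of its points for which the reals $d(a_i,a_j)$ are uniformly recursive.

Examples are $I_{\mathbb Q}=[0,1]\cap\mathbb Q$, the cube $I_{\mathbb Q}^p$ with the Euclidean metric, and the circle $\mathbb Q/\mathbb Z$ with arc length. Throughout the paper, $R$ denotes a range.

Let $R_n=\{a_0,\ldots,a_n\}$ and $\eta_n=\sup_{x\in R}\min_{y\in R_n}d(x,y)$. Total boundedness gives $\eta_n\to0$. We fix recursive rational approximations $d_n$ with $d\le d_n\le d+2^{-n}$.

**Definition 3.** For $S\subseteq R$ and finite $k\ge1$, let
$$
r(S)=\inf_{y\in R}\sup_{c\in S}d(y,c),\qquad
r_k(S)=\sup\{r(T):T\subseteq S,\ |T|\le k\},
$$
with $r(\emptyset)=0$ and $r_\infty=r$. For $1\le k\le\infty$, let
$$
J_k(\varepsilon)=\sup\{r(S):S\subseteq R\text{ finite},\ r_k(S)<\varepsilon\}.
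$$
The *Helly number* $h(R)$ is the least $k\le\infty$ such that $r_k(S)=r(S)$ for all finite $S$.

In a normed space the $r_k$ are the core-radii of [3], with the subscript shifted by one. Note that $r_1=0$, that $r_k$ is nondecreasing in $k$, and that $J_k$ is nonincreasing in $k$.

**Lemma 4.** *For all $S\subseteq R$ and $\varepsilon>0$, we have $r(S)=\lim_k r_k(S)$ and $J_\infty(\varepsilon)=\lim_kJ_k(\varepsilon)$.*

**Proof.** The closed balls of radius $\eta_n$ about the points of $R_n$ cover $R$. Choose one point of $S$ from each of these balls which meets $S$. This gives $T\subseteq S$ with $|T|\le n+1$ and $r(S)\le r(T)+2\eta_n$, proving the first assertion. If $r_{n+1}(S)<\varepsilon$, then $r(T)<\varepsilon$, and so $r(T)\le J_\infty(\varepsilon)$. Hence $J_\infty(\varepsilon)\le J_{n+1}(\varepsilon)\le J_\infty(\varepsilon)+2\eta_n$. $\square$

For finite nonempty $S$, let $\operatorname{far}_n(y,S)$ be the first $c\in S$ maximizing $d_n(y,c)$. This point is computable from $n$, $y$ and $S$, and
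$$
d(y,\operatorname{far}_n(y,S))\ge r(S)-2^{-n}.\tag{1}
$$

### 2.3. Approximate prediction

Let $REC_R$ be the class of total recursive $f:\mathbb N\to R$. A *predictor* is a total recursive map from $R^{<\omega}$ to $R$. For any map $M:R^{<\omega}\to R$, put
$$
\operatorname{err}(M,f)=\limsup_n d(M(f|_n),f(n)).
$$
The letters $\varepsilon,\delta,\rho$ will denote positive rationals.

**Definition 5.** A class $\mathcal C\subseteq REC_R$ is in $NV^R_\varepsilon[A]$ if there is a categorical $M$ with $\operatorname{err}(M^A,f)<\varepsilon$ for every $f\in\mathcal C$. It is in $NV^R_\infty[A]$ if there is a categorical $M$ with $\operatorname{err}(M^A,f)=0$ for every $f\in\mathcal C$. Its *accuracy from $A$* is
$$
\operatorname{acc}^A(\mathcal C)=\inf\{\varepsilon:\mathcal C\in NV^R_\varepsilon[A]\}.
$$

We omit $A$ when no oracle is used, and omit $R$ when $R=I_{\mathbb Q}$. In the latter case these are the classes of [14], our $f(n)$ being the value of the function at the $n$th rational. The class $NV[A]$ is defined by requiring $M^A(f|_n)=f(n)$ for almost all $n$. The class $NV_\infty[A^*]$ is defined like $NV_\infty[A]$, except that the machine may make only finitely many distinct queries on each $f\in\mathcal C$.

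**Lemma 6.** *If $S\subseteq R$ is finite and nonempty, the class of all recursive $S$-valued sequences has accuracy $r(S)$.*

**Proof.** Constant predictors give the upper bound. For any predictor $M$, the sequence defined by $f(n)=\operatorname{far}_n(M(f|_n),S)$ has $\operatorname{err}(M,f)\ge r(S)$, by (1). $\square$

We will need the following forms of identification by enumeration.

**Lemma 7.** *Let $M_0,M_1,\ldots$ be a uniformly recursive sequence of predictors.*

(a) *Uniformly in $\delta$, there is a predictor $N_\delta$ such that $\operatorname{err}(N_\delta,f)<\delta$ whenever $\operatorname{err}(M_i,f)<\delta$ for some $i$.*

(b) *There is a predictor $N$ such that $\operatorname{err}(N,f)=0$ whenever $\inf_i\operatorname{err}(M_i,f)=0$.*

(c) *There is a predictor which is almost always exactly right on $f$ whenever some $M_i$ is.*

**Proof.** (a) List the pairs $(i,\rho)$ with $\rho<\delta$, each infinitely often. At stage $n$, output $M_i(f|_n)$, where $(i,\rho)$ is the current pair. On receiving $f(n)$, move to the next pair if $d_n(M_i(f|_n),f(n))>\rho$. A pair with $\operatorname{err}(M_i,f)<\rho$ is never abandoned at a sufficiently late stage. So if there is such a pair, the machine settles on some pair $(i',\rho')$, and its errors from then on are at most $\rho'<\delta$.

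(b) At stage $n$, let $y_j=N_{2^{-j}}(f|_n)$. Output $y_t$, where $t\le n$ is greatest such that $d_j(y_j,y_{j+1})\le 2^{2-j}$ for all $j<t$. Suppose that $\inf_i\operatorname{err}(M_i,f)=0$, and fix $m$. For large $n$ we have $d(y_j,f(n))<2^{-j}$ for all $j\le m$. Then $t\ge m$, and
$$
d(y_t,f(n))\le2^{-m}+\sum_{j\ge m}2^{2-j}=9\cdot2^{-m}.
$$

(c) Proceed as in (a), moving on after each mistake. $\square$

## 3. The index of an oracle

### 3.1. Linked oracles

Suppose that a machine with no access to $A$ must guess the answers to a recursive sequence of questions about $A$, each having $k$ possible answers. We ask only that it get one of them right. The index measures the values of $k$ for which a single machine can do so on every such sequence.

**Definition 8.** A *$k$-selector* is a total recursive function $F$ which assigns a value $F(s,v)\in[k]$ to each number $s$ and each table $v$ of a $k$-question. The set $A$ *defeats* $F$ if there is a recursive sequence $(v_s)$ of $k$-questions with
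$$
v_s(A)\ne F(s,v_s)\quad\text{for every }s.
$$
We say that $A$ is *$k$-linked* if there is a $k$-selector which it does not defeat. The *index* of $A$ is $\ell(A)=\sup\{k:A\text{ is }k\text{-linked}\}$.

Every set is 1-linked. If $A$ does not defeat the $(k+1)$-selector $F$, then it does not defeat the $k$-selector $\min(F,k)$. Thus, for finite $k$, the set $A$ is $k$-linked if and only if $k\le\ell(A)$.

**Lemma 9.** *$A$ does not defeat the $k$-selector $F$ if and only if, for each $\Pi^0_1$ class $P\ni A$, there is an $s$ such that $F(s,v)\in v(P)$ for all $k$-questions $v$.*

**Proof.** If $A$ defeats $F$ by means of $(v_s)$, then the condition fails for
$$
P=\{Z:\forall s\ v_s(Z)\ne F(s,v_s)\}.
$$
Conversely, suppose that it fails for some $P\ni A$. By compactness, the relation $i\notin v(P)$ is r.e. So for each $s$ we can search for $v_s$ with $F(s,v_s)\notin v_s(P)$, and $A$ defeats $F$ by means of this sequence. $\square$

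A 2-question is essentially a propositional formula. So $A$ is 2-linked just when there is one uniformly recursive sequence of sets which contains, for each r.e. propositional theory true in $A$, a set separating the provable from the refutable formulas.

**Proposition 10.** *If $A$ is recursive, or belongs to no $\Pi^0_1$ class of measure zero, then $\ell(A)=\infty$. In particular, this holds for generic sets and for Martin-Löf random sets.*

**Proof.** For recursive $A$, take $F(s,v)=v(A)$. In the other case, let $F(\tau,v)$ be the least $i\in[k]$ such that $v^{-1}(i)$ has relative measure at least $1/k$ in $I(\tau)$. Any $\Pi^0_1$ class $P\ni A$ has positive measure, so it has relative measure greater than $1-1/k$ in some $I(\tau)$. Then $F(\tau,v)\in v(P)$ for all $v$, and Lemma 9 applies. $\square$

### 3.2. Consequences of the index

The next lemma will be used to remove an oracle which is $k$-linked. It applies to questions with any number of possible answers.

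**Lemma 11.** *Let $A$ be $k$-linked. From a number $s$ and a question $v$, one can compute a family $L(s,v)$ of subsets of the image of $v$ such that*

(a) *any $k$ members of $L(s,v)$, not necessarily distinct, have a common point;*

(b) *for each $\Pi^0_1$ class $P\ni A$, there is an $s$ such that $v(P)\in L(s,v)$ for all $v$.*

**Proof.** Let $F$ be a $k$-selector not defeated by $A$, and let $V$ be the finite image of $v$. Put $W\subseteq V$ into $L(s,v)$ if
$$
F(s,g\circ v)\in g(W)\quad\text{for every }g:V\to[k].
$$
Lemma 9 gives (b). Suppose that $W_1,\ldots,W_k\in L(s,v)$ have no common point. Choose $g$ with $y\notin W_{g(y)}$ for every $y\in V$, and let $i=F(s,g\circ v)$. Since $i\in g(W_i)$, there is a $y\in W_i$ with $g(y)=i$, contrary to the choice of $g$. $\square$

If $A$ is not $m$-linked, a machine can be made to answer one $m$-question wrongly. We now show that it can be made to answer any fixed number of them wrongly at once, even though it sees them all before answering. The substitution in the proof is the finite product of selection functions of Escardó and Oliva [7]. It is also related to the argument in [12] for lowering the bound on a diagonally nonrecursive function.

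**Lemma 12.** *Suppose that $A$ is not $m$-linked, and let $N\ge1$. Let $G$ be a total recursive function which assigns a tuple $G(s,\bar v)\in[m]^N$ to each number $s$ and each $N$-tuple $\bar v$ of $m$-questions. Then from $s$ one can compute $\bar v=(v_1,\ldots,v_N)$ such that*
$$
v_j(A)\ne G_j(s,\bar v)\quad\text{for all }j\in[N].
$$

**Proof.** We use induction on $N$. The case $N=1$ is the hypothesis on $A$.

For $N>1$, regard the pair $(s,v_1)$ as a single parameter, and apply the induction hypothesis to $(G_2,\ldots,G_N)$. This gives a total recursive function $\bar w(s,v_1)$ such that $G$ answers the last $N-1$ questions of $(v_1,\bar w(s,v_1))$ wrongly, for every $s$ and $v_1$. Now
$$
F(s,v)=G_1(s,v,\bar w(s,v))
$$
is an $m$-selector, so $A$ defeats it by some recursive sequence $(v_s)$. The required tuple is $(v_s,\bar w(s,v_s))$. $\square$

## 4. The gain of an oracle

### 4.1. Removing the oracle

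To simulate an oracle machine, we consider its predictions under all oracles. Lemma 11 selects a set of candidates for the next value, any $k$ of which lie near a common prediction. We then output a center of this set.

**Theorem 13.** *Let $A$ be $k$-linked, and let $M$ be categorical. There is a uniformly recursive family of predictors $M_{s,\rho}$ such that, whenever $f\in REC_R$ and $\operatorname{err}(M^A,f)<\rho$, we have*
$$
\operatorname{err}(M_{s,\rho},f)\le J_k(\rho)\quad\text{for some }s.
$$

**Proof.** Let $L$ be as in Lemma 11. On an input $\sigma$ of length $n$, the predictor $M_{s,\rho}$ does the following.

*Step 1:* Compute the question $v_\sigma(Z)=M^Z(\sigma)$.

*Step 2:* Compute
$$
S_\sigma=\{c\in R_n:\exists W\in L(s,v_\sigma)\ \forall w\in W\ \ d_n(w,c)<\rho\}.
$$

*Step 3:* Output the first $y\in R_n$ minimizing $\max_{c\in S_\sigma}d_n(y,c)$. If $S_\sigma$ is empty, output $a_0$.

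*End of Construction.*

Given at most $k$ points of $S_\sigma$, the sets $W$ which witness their membership have a common point. This point is at distance less than $\rho$ from each of them. Hence $r_k(S_\sigma)<\rho$, and so $r(S_\sigma)\le J_k(\rho)$. Every point of $R$ is within $\eta_n$ of $R_n$, so the output $y$ satisfies
$$
d(y,c)\le J_k(\rho)+\eta_n+2^{-n}\quad\text{for all }c\in S_\sigma.\tag{2}
$$

Now suppose that $\operatorname{err}(M^A,f)<\rho$. Choose a rational $\rho_0<\rho$ and a number $n_0$ so that $A$ belongs to
$$
P=\{Z:\forall n\ge n_0\ \ d(M^Z(f|_n),f(n))\le\rho_0\}.
$$
Since $f$ is recursive, $P$ is a $\Pi^0_1$ class. Take $s$ for $P$ as in Lemma 11(b).

Let $n\ge n_0$ be so large that $\rho_0+\eta_n+2^{-n}<\rho$. Let $\sigma=f|_n$, and choose $c\in R_n$ within $\eta_n$ of $f(n)$. The set $W=v_\sigma(P)$ witnesses that $c\in S_\sigma$. By (2), the error of $M_{s,\rho}$ at stage $n$ is at most $J_k(\rho)+2\eta_n+2^{-n}$, which tends to $J_k(\rho)$. $\square$

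### 4.2. Classes which need the oracle

For the opposite bound we construct sequences which announce, by small changes in their values, a list of questions about the oracle. The answers narrow the next value down to $k$ points of a set $S$. Without the answers, no point of $S$ can safely be ruled out.

**Theorem 14.** *Suppose that $A$ is not $(k+1)$-linked, and let $S\subseteq R$ be finite with $|S|>k$. There is a class $\mathcal C\subseteq REC_R$ such that*

(a) *$\operatorname{acc}^A(\mathcal C)\le r_k(S)$, and $\mathcal C\in NV^R_\infty[A]$ if $k=1$;*

(b) *for every predictor $M$ there is an $f\in\mathcal C$ with $\operatorname{err}(M,f)\ge r(S)$.*

**Proof.** Let $U_1,\ldots,U_N$ be the subsets of $S$ with $k+1$ elements, and identify each of them with $[k+1]$. We consider tuples $\bar v=(v_1,\ldots,v_N)$ of questions in which $v_j$ takes values in $U_j$. Put
$$
\Lambda(\bar v,Z)=S\setminus\{v_1(Z),\ldots,v_N(Z)\}.
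$$
This set contains no $U_j$, so it has at most $k$ elements.

Fix $u\in R$. Since $u$ is not isolated, we can compute points $u_n\ne u$ with $d(u_n,u)<2^{-n}$. An *$n$-block* is a string $u^q\,u_n\,c$, where $q$ is the code number of a tuple $\bar v$, the string $u^q$ consists of $q$ copies of $u$, and $c\in S$. The block is *correct* if $c\in\Lambda(\bar v,A)$.

Let $\mathcal C$ consist of the recursive sequences formed by a correct 0-block, followed by a correct 1-block, and so on. Such a sequence can be divided into its blocks effectively, reading from left to right.

(a) Given $\delta$, choose for each $\Lambda\subseteq S$ with $|\Lambda|\le k$ a point $z(\Lambda)$ within $r_k(S)+\delta$ of all members of $\Lambda$. This is a finite table. On an input consisting of $n$ complete blocks followed by $u^qu_n$, the machine with oracle $Z$ outputs $z(\Lambda(\bar v,Z))$, where $q$ codes $\bar v$. On any other input it outputs $u$.

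This machine is categorical. With oracle $A$, its errors on a correct $n$-block are zero on $u^q$, less than $2^{-n}$ on $u_n$, and at most $r_k(S)+\delta$ on $c$. If $k=1$, we may take $z(\{c\})=c$, so that the last error is zero.

(b) Let $M$ be a predictor. If $\sigma$ consists of $n$ complete blocks, correct or not, and $\bar v$ has code $q$, let
$$
c(\sigma,\bar v)=\operatorname{far}_n\bigl(M(\sigma\,u^q\,u_n),S\bigr).
$$
Let $G_j(\sigma,\bar v)$ be $c(\sigma,\bar v)$ if this point lies in $U_j$, and the first element of $U_j$ otherwise. By Lemma 12, from $\sigma$ we can compute a tuple $\bar v$ with $v_j(A)\ne G_j(\sigma,\bar v)$ for all $j$.

For this tuple, put $c=c(\sigma,\bar v)$. If $c\in U_j$, then $v_j(A)\ne c$ by the choice of $\bar v$. If $c\notin U_j$, then $v_j(A)\ne c$ because $v_j(A)\in U_j$. Hence $c\in\Lambda(\bar v,A)$.

We have thus computed from $\sigma$ a correct $n$-block $u^qu_nc$. By (1), the error of $M$ on its last term is at least $r(S)-2^{-n}$. Starting from the empty string and repeatedly appending these blocks, we obtain a recursive $f\in\mathcal C$ with $\operatorname{err}(M,f)\ge r(S)$. $\square$

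### 4.3. The main theorem

**Theorem 15.** *For every oracle $A$, every range $R$, and every rational $\varepsilon>0$,*
$$
\sup\{\operatorname{acc}(\mathcal C):\mathcal C\in NV^R_\varepsilon[A]\}=J_{\ell(A)}(\varepsilon).
$$

**Proof.** Let $\mathcal C\in NV^R_\varepsilon[A]$, and let $k\le\ell(A)$ be finite. Theorem 13, with $\rho=\varepsilon$, and Lemma 7(a) show that $\mathcal C\in NV^R_\delta$ for every $\delta>J_k(\varepsilon)$. So $\operatorname{acc}(\mathcal C)\le J_k(\varepsilon)$. This gives the upper bound, by Lemma 4 if $\ell(A)=\infty$.

Conversely, let $S$ be finite and nonempty with $r_{\ell(A)}(S)<\varepsilon$. We need a class in $NV^R_\varepsilon[A]$ whose accuracy is at least $r(S)$. If $|S|>\ell(A)$, use Theorem 14 with $k=\ell(A)$. Otherwise $r(S)=r_{\ell(A)}(S)<\varepsilon$, and Lemma 6 provides the class. $\square$

**Definition 16.** The *gain* $\gamma_R(A)$ is the least real $\gamma\ge1$ such that $\operatorname{acc}(\mathcal C)\le\gamma\operatorname{acc}^A(\mathcal C)$ for all $\mathcal C\subseteq REC_R$. If there is no such $\gamma$, the gain is $\infty$.

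**Corollary 17.** *Let $R$ be a range.*

(a) *For real $\gamma\ge1$, we have $\gamma_R(A)\le\gamma$ if and only if $r(S)\le\gamma\,r_{\ell(A)}(S)$ for all finite $S\subseteq R$.*

(b) *$\gamma_R(A)=1$ if and only if $\ell(A)\ge h(R)$.*

(c) *If $h(R)$ is finite, then $\ell(A)\ge h(R)$ if and only if $NV^R_\varepsilon[A]=NV^R_\varepsilon$ for all $\varepsilon$.*

**Proof.** Each condition in (a) is equivalent to $J_{\ell(A)}(\varepsilon)\le\gamma\varepsilon$ for all $\varepsilon$, the first by Theorem 15 and the second by Definition 3. Part (b) is the case $\gamma=1$.

In (c), equality of the classes gives gain 1, so (b) applies. Conversely, let $k=h(R)\le\ell(A)$, so that $J_k(\rho)\le\rho$ for all $\rho$. If $\operatorname{err}(M^A,f)<\varepsilon$, choose $\rho$ strictly between these numbers. Theorem 13 gives an $s$ with $\operatorname{err}(M_{s,\rho},f)\le\rho<\varepsilon$. Now apply Lemma 7(a) to the family of all $M_{s,\rho}$. $\square$

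**Corollary 18.** *Let $R=I_{\mathbb Q}^p$ with the Euclidean metric, and let $k=\ell(A)$. Then*
$$
\gamma_R(A)=\begin{cases}
\infty&\text{if }k=1,\\[2pt]
\sqrt{\dfrac{kp}{(k-1)(p+1)}}&\text{if }2\le k\le p,\\[8pt]
1&\text{if }k\ge p+1.
\end{cases}
$$

**Proof.** The center of the smallest ball containing a finite set lies in its convex hull. So $r(S)$ is the usual circumradius, and Helly's theorem gives $r=r_{p+1}$. Since $r_1=0$, Corollary 17(a) settles the first and last cases. The middle case follows from Henk's generalization of Jung's inequality [10] (see also [3, Proposition 3.6]). We recall the argument.

Let $T$ have $j\ge3$ points, and let its smallest enclosing ball have center $0$ and radius $t$. Write $0$ as a convex combination of the points of $T$ in which only points of norm $t$ have positive weight. Delete a point $x$ of least weight $\lambda\le1/j$, and renormalize. The new barycenter $-\lambda x/(1-\lambda)$ has norm at most $t/(j-1)$. The remaining points therefore have variance, and hence squared circumradius, at least $t^2(1-(j-1)^{-2})$. It follows that
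$$
r_k(S)^2\ge r_{p+1}(S)^2\prod_{j=k+1}^{p+1}\frac{j(j-2)}{(j-1)^2}
=r(S)^2\,\frac{(k-1)(p+1)}{kp}.
$$
Equality holds for the vertices of a regular $p$-simplex, since $j$ points at mutual distance 1 have squared circumradius $(j-1)/(2j)$. A small such simplex can be approximated by subsets of $R$, so the constant is best possible. $\square$

### 4.4. Trivial oracles for rational-valued functions

We now return to the setting of [14]. Here $h(I_{\mathbb Q})=2$, and the several notions of triviality coincide.

**Theorem 19.** *For any $A$ and any rational $0<\varepsilon\le1/2$, the following are equivalent.*

(i) *$A$ is 2-linked.*

(ii) *$NV_\infty[A]=NV_\infty$.*

(iii) *$NV_\varepsilon[A]=NV_\varepsilon$.*

(iv) *$NV_\infty[A]=NV_\infty[A^*]$.*

(v) *$NV_\infty[A]\subseteq NV_{1/2}$.*

**Proof.** Assume (i). Corollary 17(c) gives (iii). If $\operatorname{err}(M^A,f)=0$, then Theorem 13 and the inequality $J_2(\rho)\le\rho$ give $\inf_{s,\rho}\operatorname{err}(M_{s,\rho},f)=0$. So (ii) follows from Lemma 7(b).

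Each of (ii) and (iii) implies (v). If (i) fails, then Theorem 14, with $k=1$ and $S=\{0,1\}$, shows that (v) fails.

Finally, a function inferred by $M^A$ with finitely many queries is inferred by $M^D$ for some finite set $D$. Since $M$ is categorical, the machines $M^D$ form a uniformly recursive family of predictors. By Lemma 7(b), $NV_\infty[A^*]=NV_\infty$ for every $A$. Thus (iv) is equivalent to (ii). $\square$

With Proposition 10, this shows that the recursive modulus in [14, Theorem 71] is not needed.

**Corollary 20.** *If $G$ is generic, then $NV_\infty[G]=NV_\infty[G^*]=NV_\infty$.*

## 5. The hierarchy of oracles

### 5.1. Predicting all recursive sequences

The accuracy with which an oracle predicts the whole of $REC_R$ is also determined by one number.

**Definition 21.** The *branching number* $b(A)$ is the least $k\ge1$ for which there is a categorical machine $H$, from $[k+1]^{<\omega}$ to $[k+1]$, such that every recursive $x\in[k+1]^\omega$ satisfies $H^A(x|_n)\ne x(n)$ for almost all $n$. If there is no such $k$, then $b(A)=\infty$.

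**Theorem 22.** *For every oracle $A$ and every range $R$, $\operatorname{acc}^A(REC_R)=r_{b(A)}(R)$.*

**Proof.** If $b(A)=\infty$, constant predictors give the upper bound. Suppose that $b(A)=k$ is finite, with machine $H$, and fix $m$. Let $\pi(y)$ be the first point of $R_m$ minimizing $d_m(y,\cdot)$. For each $U\subseteq R_m$ with $k+1$ elements, identify $U$ with $[k+1]$ and fix a map $\pi_U:R_m\to U$ which is the identity on $U$.

On input $f|_n$, delete from $R_m$ the point $H^A((\pi_U\circ\pi\circ f)|_n)\in U$, for every such $U$. At most $k$ points remain. If $f$ is recursive and $n$ is large, then $\pi(f(n))$ is among them. Using a finite table, output a point within $r_k(R)+2^{-m}$ of all remaining points. The limiting error is at most $r_k(R)+\eta_m+2^{1-m}$, and $m$ was arbitrary.

For the lower bound it suffices, by Lemma 4, to consider finite $k\le b(A)$. Suppose that $REC_R\in NV^R_\varepsilon[A]$ via $M$, where $\varepsilon<r_k(R)$. Choose $S$ with $|S|\le k$ and $r(S)>\varepsilon$, so that $|S|\ge2$. By (1), every recursive $x\in S^\omega$ satisfies
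$$
\operatorname{far}_n(M^A(x|_n),S)\ne x(n)
$$
for almost all $n$. Hence $b(A)\le|S|-1<k$, a contradiction. $\square$

On the circle $\mathbb Q/\mathbb Z$, a finite set whose largest gap has length $g$ has radius $(1-g)/2$. An oracle with finite branching number $k$ therefore predicts the class of all recursive sequences of angles with accuracy exactly $1/2-1/(2k)$.

**Lemma 23.** *For every $A$, $\ell(A)\le b(A)$.*

**Proof.** Let $b(A)=k$ be finite, with machine $H$, and let $F$ be a $(k+1)$-selector. Put $v_\sigma(Z)=H^Z(\sigma)$, and let the recursive sequence $(s_n)$ list each number infinitely often. Define a recursive $x$ by $x(n)=F(s_n,v_{x|_n})$. There is an $n_0$ such that $v_{x|_n}(A)\ne x(n)$ for all $n\ge n_0$. To defeat $F$, assign to $s$ the question $v_{x|_n}$, where $n\ge n_0$ is least with $s_n=s$. $\square$

### 5.2. Oracles of each index

The $\sigma$-$k$-linked conditions were separated in set theory by Bell [2]. The combinatorics below are those of the forcing for a generic predictor in [4]; see also [5, Section 5]. To obtain total recursive selectors, we force with $\Pi^0_1$ classes which contain a condition of that forcing.

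**Theorem 24.** *For each $k\in\{1,2,\ldots,\infty\}$ there is a set $A$ with $\ell(A)=b(A)=k$, such that $\ell(B)\ge k$ for every $B\le_TA$.*

**Proof.** By Lemma 23, it is enough to obtain $b(A)\le k$ together with the last assertion. For $k=\infty$, take $A$ recursive.

For $k=1$, list the recursive members $x_0,x_1,\ldots$ of $[2]^\omega$, noneffectively. Let $A$ code the function which takes $\sigma$ to $3-x_i(|\sigma|)$, where $i$ is least such that $x_i$ extends $\sigma$. Then $b(A)=1$.

Now let $2\le k<\infty$ and $\Sigma=[k+1]$. The space $X$ of all functions from $\Sigma^{<\omega}$ to $\Sigma$ is recursively homeomorphic to $2^\omega$, so we may construct $A$ in $X$.

A *stem of height $m$* is a function $\alpha:\Sigma^{<m}\to\Sigma$. For such a stem and a finite set $E\subseteq\Sigma^\omega$, whose members need not be recursive, let
$$
[\alpha,E]=\{Z\in X:Z\supseteq\alpha\text{ and }Z(x|_n)\ne x(n)\text{ for all }x\in E,\ n\ge m\}.
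$$
Call the pair $(\alpha,E)$ *separated* if distinct members of $E$ have distinct initial segments of length $m$. A class is *$\alpha$-large* if it contains $[\alpha,E]$ for some separated pair $(\alpha,E)$. It is *large* if it is $\alpha$-large for some $\alpha$. Large classes are nonempty, since a separated pair forbids at most one value at each string of length at least $m$. We need three further facts.

*Fact 1. If $E$ is finite and an open set $O$ meets $[\alpha,E]$, then $O\cap[\alpha,E]$ is large.*

Take $Z$ in the intersection, and let $\beta$ be its restriction to $\Sigma^{<m'}$. For sufficiently large $m'$, the pair $(\beta,E)$ is separated and $[\beta,E]\subseteq O\cap[\alpha,E]$.

*Fact 2. The intersection of at most $k$ classes which are $\alpha$-large is large.*

The intersection contains $[\alpha,E]$, where $E$ is the union of the witnessing sets. At most $k$ of the $k+1$ values are forbidden at each string of length at least $m$. So $[\alpha,E]$ is nonempty, and Fact 1 applies.

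*Fact 3. The relation "$C$ is not $\alpha$-large" is r.e., uniformly in $\alpha$ and an index of the $\Pi^0_1$ class $C$.*

Enlarging $E$ shrinks $[\alpha,E]$, so we need only consider sets $E$ with exactly one member extending each string of length $m$. These form a finite power of $\Sigma^\omega$. We have $[\alpha,E]\not\subseteq C$ just when there is a stem $\beta\supseteq\alpha$, of some height $m'$, such that

- $[\beta,\emptyset]\cap C=\emptyset$, and
- $\beta(x|_n)\ne x(n)$ for all $x\in E$ and $m\le n<m'$.

This is an effectively open condition on $E$. By compactness, the assertion that it holds for all $E$ is r.e.

We now choose large $\Pi^0_1$ classes $X=C_0\supseteq C_1\supseteq\cdots$, noneffectively. Each recursive $x\in\Sigma^\omega$, each $\Pi^0_1$ class $P$, and each $\{0,1\}$-valued Turing functional $\Phi$ is treated at one stage. At stage $i$, fix a separated pair $(\alpha,E)$ with $[\alpha,E]\subseteq C_i$.

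*Case 1: $x$ is treated.* Put $C_{i+1}=C_i\cap[\alpha,\{x\}]$. This is large by Fact 2, since $k\ge2$.

*Case 2: $P$ is treated.* If $[\alpha,E]\subseteq P$, put $C_{i+1}=C_i\cap P$. Otherwise choose a clopen set $O$ which meets $[\alpha,E]$ and is disjoint from $P$, and put $C_{i+1}=C_i\cap O$. This is large by Fact 1.

*Case 3: $\Phi$ is treated.* Let $D_n$ be the $\Pi^0_1$ class of those $Z$ for which $\Phi^Z$ diverges on some argument less than $n$. If $C_i\cap D_n$ is large for some $n$, take this as $C_{i+1}$. Otherwise put $C_{i+1}=C_i$.

*End of Construction.*

By compactness there is an $A\in\bigcap_iC_i$. Case 1 shows that $b(A)\le k$, via the machine $H^Z(\sigma)=Z(\sigma)$. Case 2 shows that each $\Pi^0_1$ class containing $A$ includes some $C_i$.

Let $B=\Phi^A$ be total, and let $i$ be the stage at which $\Phi$ was treated. Then no $C_i\cap D_n$ is large. For a $k$-question $v$ whose table uses the first $n$ bits, define effectively open sets
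$$
O_j(v)=\{Z\notin D_n:v(\Phi^Z|_n)=j\}\qquad(j\in[k]).
$$
The intersection of the $k$ classes $C_i\setminus O_j(v)$ is $C_i\cap D_n$. By Fact 2, for each stem $\alpha$ there is a $j$ such that $C_i\setminus O_j(v)$ is not $\alpha$-large. By Fact 3 we can search for such a $j$. Let $F(\alpha,v)$ be the first one found. Then $F$ is a $k$-selector.

Suppose that $B$ defeats $F$ by a recursive family $(v_\alpha)$. Then $A$ belongs to the $\Pi^0_1$ class
$$
C_i\setminus\bigcup_\alpha O_{F(\alpha,v_\alpha)}(v_\alpha).
$$
This class includes some $C_{i'}$, so it is $\alpha$-large for some $\alpha$. For this $\alpha$, the class $C_i\setminus O_{F(\alpha,v_\alpha)}(v_\alpha)$ is $\alpha$-large, contrary to the definition of $F$. Hence $B$ is $k$-linked. $\square$

Thus all the values permitted by Corollary 18 and Theorem 22 occur. Taking $k=p+1$ gives the following.

**Corollary 25.** *For each $p\ge1$ there is an oracle $A$ such that $NV^R_\varepsilon[A]=NV^R_\varepsilon$ for all $\varepsilon$ when $R$ is the Euclidean cube $I_{\mathbb Q}^p$, but whose gain on $I_{\mathbb Q}^{p+1}$ is $(p+1)/\sqrt{p(p+2)}>1$.*

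### 5.3. Machines which are not categorical

One may instead allow every total $A$-recursive map from $R^{<\omega}$ to $R$ in Definition 5. Put
$$
\ell_T(A)=\min\{\ell(B):B\le_TA\},\qquad b_T(A)=\min\{b(B):B\le_TA\}.
$$

**Proposition 26.** *With this convention, Theorems 15 and 22 and Corollaries 17 and 18 hold with $\ell_T$ and $b_T$ in place of $\ell$ and $b$. For each $1\le k\le\infty$ there is an $A$ with $\ell_T(A)=b_T(A)=k$.*

**Proof.** Let $N$ be a total $A$-recursive map. For each $\sigma$ of length $n$, let $a_{i(\sigma)}$ be the first point of $R_n$ minimizing $d_n(N(\sigma),\cdot)$. The graph $B$ of the function $i$ is recursive in $A$.

Let $M^Z(\sigma)$ be $a_i$ for the least $i\le|\sigma|$ with $\langle\sigma,i\rangle\in Z$, or $a_0$ if there is none. Then $M$ is categorical, and $d(M^B(\sigma),N(\sigma))\le\eta_n+2^{-n}$. Hence $\operatorname{err}(M^B,f)=\operatorname{err}(N,f)$ for all $f$.

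The new version of $NV^R_\varepsilon[A]$ is therefore $\bigcup_{B\le_TA}NV^R_\varepsilon[B]$. The first assertion follows, since $J_k$ and $r_k$ are monotone in $k$. The second follows from Theorem 24 and Lemma 23. $\square$

### 5.4. Exact prediction

We return to categorical machines. The last result shows that an oracle can have infinite gain and yet be of no use for exact prediction. The method of preserving splittings is the usual one for lowness, and a similar method is used in the study of lowness for speed [1].

**Theorem 27.** *If $NV_\infty[A]=NV_\infty$, then $NV[A]=NV$. However, there is a set $A$ such that $NV[A]=NV$ and $NV_\infty[A]\not\subseteq NV_{1/2}$.*

**Proof.** For the first assertion, $A$ is 2-linked by Theorem 19. Given a categorical $M$, put $v_\sigma(Z)=M^Z(\sigma)$. The family $L(s,v_\sigma)$ of Lemma 11 contains at most one singleton. Let $M_s(\sigma)$ be its element, or $a_0$ if there is none.

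Suppose that $f$ is recursive and $M^A(f|_n)=f(n)$ for all $n\ge n_0$. Apply Lemma 11(b) to the class $\{Z:\forall n\ge n_0\ M^Z(f|_n)=f(n)\}$. We find that some $M_s$ is exactly right on $f$ from stage $n_0$ onward. Lemma 7(c) now gives $NV[A]=NV$.

For the second assertion we construct a partial recursive $\{0,1\}$-valued function $\psi$. Let $\psi_t$ be the part defined before stage $t$. Let $\phi_i$ and $\Phi_e$ enumerate the partial recursive functions and the Turing functionals. An *$(e,\tau)$-splitting at stage $t$* is a pair of strings of length $t$, both extending $\tau$ and compatible with $\psi_t$, on which $\Phi_e$ gives different outputs within $t$ steps for some argument less than $t$.

There are requirements $N_0,D_0,N_1,D_1,\ldots$, in order of priority, all initially unmarked. Each $D_i$ has a witness $w_i$, initially $\langle i,0\rangle$. We use a pairing function with $\langle i,t\rangle\ge t$.

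Stage $t\ge1$:

*Step 1:* An unmarked $N_{\langle e,\tau\rangle}$ is *ready* if there is an $(e,\tau)$-splitting at stage $t$. An unmarked $D_i$ is *ready* if $\phi_i(w_i)$ converges within $t$ steps. Among the first $t$ requirements, choose the ready one of highest priority. If there is none, end the stage.

*Step 2:* Mark the chosen requirement. If it is $D_i$, define $\psi(w_i)\in\{0,1\}$ to differ from $\phi_i(w_i)$.

*Step 3:* Unmark all requirements of lower priority, and give each $D_j$ among them the new witness $\langle j,t\rangle$.

*End of Construction.*

By induction, each requirement is chosen only finitely often. The requirements $D_i$ ensure that $\psi$ has no total recursive extension. If there are $(e,\tau)$-splittings at infinitely many stages, then $N_{\langle e,\tau\rangle}$ is chosen at a stage $t$ after all requirements of higher priority have finished. No later definition of $\psi$ is made below $t$, so both strings of that splitting are compatible with $\psi$.

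Let $Q$ be the closed class of all total $\{0,1\}$-valued extensions of $\psi$. By the Baire category theorem in $Q$, there is an $A\in Q$ such that each $\Pi^0_1$ class containing $A$ includes $Q\cap I(\tau)$ for some initial segment $\tau$ of $A$.

The set $A$ is not 2-linked. Indeed, let $F$ be a 2-selector, and put $v_x(Z)=Z(x)+1$. Since $\psi$ has no total recursive extension, for each $s$ we can search for an $x$ in the domain of $\psi$ with $F(s,v_x)\ne\psi(x)+1$. These questions defeat $F$. By Theorem 19, $NV_\infty[A]\not\subseteq NV_{1/2}$.

It remains to show that $NV[A]=NV$. Let $M$ be categorical. From a finite sequence $\sigma$ we can compute an index $e(\sigma)$ such that $\Phi^Z_{e(\sigma)}$ begins with $\sigma$ and continues with the successive predictions of $M^Z$. This functional is total for all $Z$.

Define $g_{\sigma,\tau,t_0}(x)$ as follows. Find the least $t>\max(t_0,x,|\tau|)$ such that $\Phi_{e(\sigma)}$ converges on $x$ within $t$ steps for every oracle string of length $t$. Output its value for the first such string which extends $\tau$ and is compatible with $\psi_t$, or $a_0$ if there is none. These functions form a uniformly recursive family.

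Suppose that $f$ is recursive and that $M^A$ is almost always exactly right on $f$. Then $f=\Phi^A_{e(\sigma)}$ for some $\sigma$. The $\Pi^0_1$ class $\{Z:\Phi^Z_{e(\sigma)}=f\}$ includes $Q\cap I(\tau)$ for some initial segment $\tau$ of $A$. Hence no $(e(\sigma),\tau)$-splitting has both strings compatible with $\psi$, and so there are no such splittings after some stage $t_0$. Since $A|_t$ is always among the eligible strings, $g_{\sigma,\tau,t_0}=f$. Thus every recursive function predicted by $M^A$ belongs to our family, which is in $NV$ by Lemma 7(c). $\square$

## 6. Summary and conclusions

### 6.1. Summary

For recursive sequences in a totally bounded recursive metric space without isolated points, the greatest advantage which an oracle gives in approximate prediction is determined by its index and the radii $r_k$. The accuracy with which it predicts all recursive sequences is determined in the same way by its branching number. The oracles of gain 1 depend on the space only through its Helly number, and they form a strictly decreasing hierarchy as this number grows. For Moser's prediction criteria on $I_{\mathbb Q}$, the trivial oracles are exactly the 2-linked sets. We have not treated his criteria $EX_\infty$ and $BC_\infty$.

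### 6.2. Open problems

Theorem 14 does not use total boundedness, but Theorem 13 does. Which further invariants of the oracle, if any, are needed for unit balls of infinite-dimensional normed spaces?

Theorem 15 compares an oracle with the empty set. We do not know when $NV^R_\varepsilon[A]\subseteq NV^R_\delta[B]$ for nonrecursive $B$. The diagonalization in Theorem 14 does not directly apply, since against a $B$-recursive predictor it need not produce a recursive sequence.

Finally, the oracles of intermediate index were obtained by forcing. Can a set of hyperimmune-free degree have a finite index greater than 1?
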